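# What Graph Coupling Preserves: A Cut Approximation Theorem for t-SNE and UMAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor embedding methods such as t-SNE, LargeVis and UMAP couple a latent graph on the data with a latent graph on the plot. A degeneracy of this model has been used to explain their loss of large-scale structure. We identify a large-scale structure that they keep. For every dataset, an optimal planar embedding reproduces all cuts of the input graph simultaneously, up to a polylogarithmic factor, once a fixed set of 1% of the points is left free to change sides. For t-SNE the factor also involves the normalizing constant of the plot, which we bound for graphs of bounded degree. With no exceptional points, we prove a Cheeger inequality without square-root loss: the similarity of the two farthest points of the plot gives the value of the sparsest cut, and a straight line through the plot nearly attains it. The exceptional set in the first result is necessary. Both results fail by polynomial factors as soon as the power tail of the kernel is integrable, and the Student kernel lies exactly at this threshold.

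## 1 Introduction

Spectral methods for dimension reduction (DR) have a guarantee that needs no model of the data. By Cheeger's inequality [1], the first Laplacian eigenmap estimates the narrowest bottleneck of the similarity graph, and one of its level sets exhibits a bottleneck. The estimate loses a square root, and spectral cuts can be polynomially worse than the best ones [11].

In practice these methods have largely given way to t-SNE [23], LargeVis [21] and UMAP [17]. The classical guarantees for such *neighbor embeddings* assume well-clustered data [2, 7, 16, 20]. Other work studies large-data limits [4, 8] or establishes limitations. In particular, the Euclidean separation of clusters cannot be inferred from a t-SNE plot [6], and nearly equidistant data collapse [15]. Users are commonly advised not to interpret distances between clusters [24].

Van Assel, Espinasse, Chiquet and Picard [22] gave a probabilistic account of this behavior. They showed that each of these objectives is a cross-entropy between the posteriors of two latent graphs. The underlying Markov random field is unchanged when a connected component is translated, so the positions of the components are lost when the graph is observed. They expected the loss to persist after averaging over the posterior. This leaves open which global properties the coupling transfers from one graph to the other.

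**Outline.** Let $P$ and $Q$ be the posterior means of the latent graphs of the data and of an optimal embedding $Z\in\mathbb R^{n\times2}$. The matrix $P$ is essentially arbitrary, while $Q$ has only $2n$ parameters, so their entries need not be close. We compare their cuts instead. Translating a set of points, or folding the plane along a line, changes only the distances across one cut. Translations show that cuts of $Q$ cannot be too heavy, and folds show that they cannot be too light.

The contributions are the following.

- All cuts of $P$ and $Q$ agree up to a polylogarithmic factor, outside one small exceptional set (Theorem 1). No cluster or manifold assumption is made.
- The diameter of the plot measures the sparsest cut of $P$, and a line through the plot finds a nearly sparsest cut (Theorem 2).
- The exceptional set, the range of kernels and a logarithmic loss are all necessary (Section 4).

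## 2 Graph Coupling with Heavy-Tailed Kernels

### 2.1 Objectives and Posterior Means

Let $n\ge3$, and let $P\in[0,1]^{n\times n}$ be symmetric with zero diagonal. Symmetry is no restriction, since the objectives depend only on $(P+P^\top)/2$. Sums over $i,j$ run over ordered pairs of distinct indices. Put $r_{ij}=\|Z_i-Z_j\|$ and
$$\kappa(r)=\frac1{1+r^{2b}},\qquad \varphi=-\log\kappa,\qquad K_{++}=\sum_{i,j}\kappa(r_{ij}).$$
Except in Proposition 4, we assume $0<b\le1$. The Student kernel has $b=1$, and the default UMAP kernel has $b\approx0.9$ after rescaling. Constants $C,c>0$ depend only on $b$ and may change from line to line.

The $n$-edges prior $\mathsf E$ and the binary prior $\mathsf B$ of [22] on the graph of $Z$ give
$$\mathcal H_{\mathsf E}(Z)=\sum_{i,j}P_{ij}\varphi(r_{ij})+n\log K_{++},$$
$$\mathcal H_{\mathsf B}(Z)=\sum_{i,j}\Big[P_{ij}\varphi(r_{ij})+(1-P_{ij})\log\big(1+r_{ij}^{-2b}\big)\Big].$$
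In the first case $\sum_{i,j}P_{ij}=n$, and the objective is that of t-SNE. The second is the objective of UMAP, and of LargeVis in the form given in [22]. We use the convention $0\cdot\infty=0$.

The posterior mean of the graph of $Z$ is $Q_{ij}=q(r_{ij})$, where
$$q=\frac{n}{K_{++}}\,\kappa\quad\text{for }\mathsf E,\qquad q=\kappa\quad\text{for }\mathsf B .$$

The infimum need not be attained, so we work with approximate minimizers.

**Definition 1.** For $\delta\ge0$, an embedding $Z$ is a *$\delta$-minimizer* if $\mathcal H(Z)\le\inf\mathcal H+\delta$.

From now on $Z$ is a fixed $\delta$-minimizer of either objective, and $q$ is the fixed function attached to it.

### 2.2 A Common Variational Inequality

The two priors are treated together through the next lemma. All proofs are in Appendix A.

**Lemma 1.** *There are nonnegative nonincreasing functions $\psi_{ij}=\psi_{ji}$ satisfying*
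$$-r\psi_{ij}'(r)\le2q(r),\qquad \psi_{ij}\ge q-P_{ij},\qquad \psi_{ij}(r)\le2q(r)\ \text{ for } r\ge1, \tag{1}$$
*such that every planar configuration, with distances $r'_{ij}$, satisfies*
$$\sum_{i,j}P_{ij}\big[\varphi(r_{ij})-\varphi(r'_{ij})\big]\le\sum_{i,j}\big[\psi_{ij}(r'_{ij})-\psi_{ij}(r_{ij})\big]+\delta. \tag{2}$$

We call the $\varphi$ terms *attraction* and the $\psi$ terms *repulsion*. The kernel is nearly flat below distance one, and our bounds account for this through
$$\mu=\max\Big(1,\ \max_{i,j}P_{ij}/q(1)\Big).$$
For UMAP and LargeVis, $\mu\le2$ on every dataset. For t-SNE, $\mu\le\max(1,2K_{++}/n)$. This bound can be computed from the plot, and it is a constant for neighbor graphs of bounded degree.

**Proposition 1.** *Consider t-SNE with $b=1$ and $\delta\le n$. Let $P$ be the symmetrization of a stochastic matrix, and suppose each row of $P$ has at most $m$ nonzero entries. Then $\mu$ is bounded by a function of $m$ alone.*

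## 3 Cuts as the Structure Preserved by Graph Coupling

For $S\subset[n]$, write $P(\partial S)=\sum_{i\in S,\,j\notin S}P_{ij}$. For a partition $\Pi$, write $P(\partial\Pi)=\sum_{A\in\Pi}P(\partial A)$. The same notation applies to $Q$.

### 3.1 Retrieving All Cuts

**Definition 2.** For $U\subset[n]$, the *cut of $S$ with $U$ left free* is
$$P_U(S)=\min\{P(\partial S'):\ S'\setminus U=S\setminus U\}.$$

No vertex or edge is deleted here. The points of $U$ may choose their side, and all their edges still count.

**Theorem 1.** *Let $\varepsilon,\eta\in(0,1)$ and $\delta\le\eta/n^2$. There is a set $U$ with $|U|\le\varepsilon n$ such that, for every $S\subset[n]$,*
$$Q(\partial S)\le C\log n\;P(\partial S)+\delta, \tag{3}$$
$$P_U(S)\le\Lambda\,\big(Q(\partial S)+\eta\big),\qquad \Lambda=\frac{C\mu}{\varepsilon}\,\log^8n\,\log\frac n\eta. \tag{4}$$

Minimizing over the sides of the points of $U$ gives
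$$\frac{Q_U(S)-\delta}{C\log n}\le P_U(S)\le\Lambda\,\big(Q_U(S)+\eta\big).$$
For example, $\varepsilon=0.01$ and $\eta=n^{-100}$ give $\Lambda=O(\mu\log^9n)$. The same $U$ serves for all $S$, so the statement applies to individual small groups as well as to macroscopic ones. It also extends to any number of groups.

**Corollary 1.** *For every partition $\Pi$, there is a partition $\Pi'$ that agrees with $\Pi$ outside $U$ and satisfies $P(\partial\Pi')\le2\Lambda\,(Q(\partial\Pi)+n\eta)$.*

The main step towards Theorem 1 is that the plot can be cut into well-connected pieces at small cost in $P$, without looking at $P$.

**Proposition 2.** *For every $\tau>0$ there is a random partition $\Pi_\tau$, built from $Z$ alone, such that*
$$\mathbb E\,P(\partial\Pi_\tau)\le C\mu\,\tau n\log^7n+Cn^2\delta .$$
*Every realization satisfies, for all $S\subset[n]$,*
$$\sum_{A\in\Pi_\tau}\min\big(|A\cap S|,|A\setminus S|\big)\le\frac{8\,Q(\partial S)}\tau. \tag{5}$$

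By (3), this is a weak form of an expander decomposition [12] of $P$. To pass from it to all cuts we use a hierarchy of partitions, an idea that goes back to Räcke [19].

### 3.2 A Cheeger Inequality

The sparsest cut may isolate fewer than $\varepsilon n$ points, and Theorem 1 may then miss it. The next result has no exceptional set. Let
$$\sigma=\min_{\emptyset\ne S\subsetneq[n]}\frac{P(\partial S)}{|S|\,|S^c|},\qquad \Delta=\max_{i,j}r_{ij}.$$

**Theorem 2.** *Every $\delta$-minimizer satisfies*
$$\frac{q(\Delta)-\delta}{C\log n}\le\sigma\le C\mu\log^{21}n\;\big(q(\Delta)+n\delta\big).$$
*If $\Delta>0$, the upper bound is achieved by cutting the plot along a line perpendicular to a diameter.*

In particular, for an exact minimizer of the UMAP objective on any dataset, $1+\Delta^{2b}$ equals $1/\sigma$ up to a polylogarithmic factor.

### 3.3 Interpretations

**Degeneracy.** A connected component of $P$ has $P(\partial S)=0$, and (3) sends it to infinity as $\delta\to0$. Its position carries no information, in agreement with [22]. When $P$ is connected, however weakly, Theorem 2 fixes the extent of an optimal plot, measured by $q(\Delta)$. The translation invariance behind the degeneracy is also what proves (3).

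**Distances between clusters.** These distances encode the weight of cuts in $P$. They need not encode Euclidean distances in the data, so there is no conflict with [6]. Kobak et al. [13] related distance to affinity for two idealized clusters. The closest antecedent we know is Noack's LinLog model [18], in which translating one side of a one-dimensional optimal layout relates distances to the density of that cut. Our proof of (3) uses the same move. The reverse bounds need a different argument, because the attraction here is only logarithmic.

**Comparison with spectral methods.** Theorem 2 replaces the square-root loss of Cheeger's inequality by a polylogarithmic one. For this notion of global structure, optimal neighbor embeddings have a better worst-case guarantee than Laplacian eigenmaps. This is a statement about the objectives and does not provide a new approximation algorithm. Semidefinite programming already achieves the ratio $O(\sqrt{\log n})$ [3].

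## 4 Limits of Cut Preservation

Hubs are known to disturb t-SNE [6]. They make the exceptional set and the factor $1/\varepsilon$ necessary for every planar layout, optimal or not.

**Proposition 3.** *Let $P$ be a disjoint union of stars with $k$ leaves each and edge weights in $[1/2,1]$. Let $|U|<n/(k+1)$. Suppose that some configuration satisfies $Q(\partial S)\le A(P(\partial S)+1)$ and $P_U(S)\le A'(Q(\partial S)+1)$ for all $S$, with $A\ge1$. Then $AA'\ge k/20$.*

The condition $b\le1$ is also sharp.

**Proposition 4.** *Let $P_{ij}=1/(n-1)$ for $i\neq j$, with $n$ large, and let $Z$ minimize $\mathcal H_{\mathsf B}$.*

1. *If $b=1$, then $\sigma\ge c\log n\;q(\Delta)$.*
2. *If $b>1$, then $\sigma\ge c\,n^{b-1}q(\Delta)$. Moreover, some nonempty proper subset $S$ satisfies $P_U(S)\ge c\,n^{(b-1)/(2b+1)}Q(\partial S)$ for every $U$ with $|U|\le n/100$.*

**Remark 1.** The tail $r^{-2b}$ is integrable in the plane exactly when $b>1$. Integrability of the kernel is the assumption used in [22] to normalize the random field. The posterior formulas still make sense without it, and among power tails it is exactly the non-integrable ones that preserve cuts.

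## 5 Conclusion and Perspectives

Graph coupling with a heavy-tailed kernel transfers the cut structure of an arbitrary graph to the plane, up to logarithmic factors and a small set of hubs.

The results concern near-global minimizers. They do not cover arbitrary outputs of gradient descent, which depend strongly on the initialization [14]. Nor do they cover the modified loss induced by negative sampling [10], or SNE with a Gaussian kernel. The constants and the powers of $\log n$ are large and have not been optimized.

The proofs of both theorems compare the embedding only with its translations and folds. It would be interesting to know whether adding these moves to existing optimizers improves their large-scale behavior.

## Appendix A. Proofs

Write $d_{ij}=\max(1,r_{ij})$, $B_i(s)=\{j\in[n]:r_{ij}\le s\}$ and $N_i(s)=|B_i(s)|$. We use the following elementary facts throughout.

- The function $q$ is nonincreasing, and $r^2q(r)$ is nondecreasing.
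- For $r,t\ge1$, we have $q(tr)\le2t^{-2b}q(r)$.
- We have $0\le r\varphi'(r)\le2$, and $r\varphi'(r)\ge b$ for $r\ge1$.

The last fact and $\varphi(1)=\log2$ give
$$\varphi(r_{ij}+s)-\varphi(r_{ij})\le3\log(1+s/d_{ij})\qquad(s\ge1). \tag{6}$$

### A.1 Proof of Lemma 1 and of (3)

For $\mathsf B$, take $\psi_{ij}(r)=(1-P_{ij})\log(1+r^{-2b})$. Then (2) is Definition 1. The bounds (1) follow from $-r\psi'_{ij}=2b(1-P_{ij})\kappa$ and $\kappa(r)\le\log(1+r^{-2b})\le r^{-2b}$.

For $\mathsf E$, take $\psi_{ij}=q$. Then (1) is immediate, and (2) follows from the usual tangent bound
$$n\log\frac{K'_{++}}{K_{++}}\le\frac n{K_{++}}\,(K'_{++}-K_{++}).$$

We now prove (3), for any $\delta\ge0$. Let $S$ be a nonempty proper subset. Put $\rho=\min_{i\in S,j\notin S}d_{ij}$, so that $Q(\partial S)\ge q(\rho)$, and put $T=(8n^2)^{1/(2b)}\rho$.

At most $n^2/4$ discs of radius $T$ cannot cover a disc of radius $nT$. Hence we can translate $S$ by a vector of norm at most $nT$ so that all distances across the cut become at least $T$. The new repulsion across the cut is at most $2n^2q(T)\le q(\rho)/2$. By (6), each $\varphi(r_{ij})$ across the cut grows by at most $C\log n$. No other distance changes, so (1) and (2) give
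$$Q(\partial S)-P(\partial S)\le\sum_{i\in S,j\notin S}\psi_{ij}(r_{ij})\le C\log n\,P(\partial S)+\tfrac12Q(\partial S)+\tfrac\delta2 .\qquad\square$$

### A.2 Counting Tools

Define the similarity mass of $i$ at scale $s\ge1$ by
$$u_i(s)=\sum_{j\in[n]}q\big(\max(s,r_{ij})\big),$$
where the term $j=i$ is included. The function $u_i$ is continuous and nonincreasing, and $s^2u_i(s)$ is nondecreasing. Moreover,
$$q(s)\le u_i(s)\le nq(s),\qquad N_i(ts)\,q(s)\le t^2u_i(s)\quad(t\ge1), \tag{7}$$
$$r_{ij}\le ts\ \Longrightarrow\ u_i(s)\le(1+t)^2u_j(s). \tag{8}$$

Our cuts and folds must avoid dense clumps of points. We use the Hardy–Littlewood maximal inequality in the following form.

**Lemma 2.** *Take $N$ points on a line or a circle, and let $\lambda>0$. Outside a set of length at most $6N/\lambda$, every position $x$ has at most $\lambda s$ of the points within distance $s$, for all $s>0$.*

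*Proof.* Cover a compact set of bad positions by finitely many open intervals, each containing more than $\lambda$ times its radius in points. By Vitali's lemma, the triples of a disjoint subfamily still cover it. The radii in this subfamily sum to at most $N/\lambda$. $\square$

**Lemma 3.** *Let $1\le d\le\ell$ and $N\le n$. Suppose that $N_i(s)\le120Ns/\ell$ for all $s\in[d,\ell]$. Then $\ell\le120nd$, and*
$$u_i(s)\le u_i(\ell)+CNq(\ell)\,\ell/s\qquad(d\le s\le\ell).$$

*Proof.* The first claim follows from $N_i(d)\ge1$. Points farther than $\ell$ contribute at most $u_i(\ell)$ to $u_i(s)$. Group the others according to $t\le\max(s,r_{ij})<2t$, for $t=s,2s,4s,\dots$ up to $\ell$. Each group contributes at most $240N(t/\ell)q(t)\le240Nq(\ell)\ell/t$. Sum over $t$. $\square$

We say that $i$ is *thin on $[d,\ell]$* if the hypothesis of Lemma 3 holds with $N=N_i(6\ell)$. By (7), this implies
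$$\ell\le120nd,\qquad u_i(s)\le C(\ell/s)\,u_i(\ell)\quad(d\le s\le\ell). \tag{9}$$

**Good circles.** Fix a point $k$ and a scale $\ell\ge1$. Call a radius $t\in[\ell,2\ell]$ *good* if, for all $s>0$, at most $60N_k(4\ell)s/\ell$ points $j\in B_k(4\ell)$ satisfy $|r_{kj}-t|\le s$. By Lemma 2, at least nine tenths of the radii are good. We have
$$t\text{ good},\quad r_{ki}\le t<r_{kj},\quad d_{ij}\le\ell\quad\Longrightarrow\quad i\text{ is thin on }[d_{ij},\ell]. \tag{10}$$
Indeed, for $s\in[d_{ij},\ell]$, the points of $B_i(s)$ lie in $B_k(4\ell)$ and within $2s$ of the circle. Also $N_k(4\ell)\le N_i(6\ell)$.

The next lemma bounds the repulsion created by a random fold. It relies on $q$ decaying no faster than $r^{-2}$.

**Lemma 4.** *Let $h\ge1$, $a\ge2$ and $I\subset J\subset[n]$, and put $\rho_{ij}=\min(r_{ij},h)$. For $i\in I$ and $j\in J$, let $r'_{ij}$ be a random distance that equals $r_{ij}$ outside an event $F_{ij}$. Assume that*
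$$\mathbb P(F_{ij})\le a\,\frac{\rho_{ij}}h,\qquad \mathbb P(F_{ij},\ r'_{ij}\le t\rho_{ij})\le a\,t^2\,\frac{\rho_{ij}}h\quad(0<t\le1). \tag{11}$$
*Let $G_0$ be an event on which*
$$F_{ij}\text{ holds and }r_{ij}<h\quad\Longrightarrow\quad|J\cap B_i(2r_{ij})|\le a|J|\,r_{ij}/h. \tag{12}$$
*Then there is an event $G\subset G_0$ with $\mathbb P(G_0\setminus G)\le1/a$ and*
$$\sum_{i\in I,\,j\in J}\mathbb E\Big[\big(\psi_{ij}(r'_{ij})-\psi_{ij}(r_{ij})\big)_+\mathbf 1_G\Big]\le Ca^2\log^2(an)\,|I|\,|J|\,q(h).$$

*Proof.* Obtain $G$ by removing the outcomes in which some $F_{ij}$ holds with $r'_{ij}\le\rho_{ij}/(an)$. By (11) and a union bound, these have probability at most $1/a$.

Fix a pair and drop its indices. We have $\psi(\rho)-\psi(r)\le2q(\rho)$, because either $\rho=r$ or $\rho=h\ge1$. For $r'<\rho$, (1) gives
$$\psi(r')-\psi(\rho)\le2q(\rho)\int_{r'/\rho}^1t^{-3}\,dt.$$
The pair therefore contributes at most
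$$2q(\rho)\Big[\mathbb P(F)+\int_{1/(an)}^1t^{-3}\,\mathbb P(F,\ r'\le t\rho)\,dt\Big]\le Ca\log(an)\,q(\rho)\,\frac\rho h .$$
This suffices for the pairs with $r_{ij}\ge h$.

Group the other pairs according to $s/2<r_{ij}\le s$, where $s=h2^{-m}$ and $m\ge0$. Fix $i$. If some pair of a group can contribute on $G_0$, then (12) shows that the group has at most $a|J|s/h$ partners $j$, and that $s\ge h/(an)$. Since $s^2q(s)\le h^2q(h)$, the group contributes at most $Ca^2\log(an)|J|q(h)$. There are $O(\log(an))$ such groups. $\square$

### A.3 Folding a Disc

Define
$$\beta_{ij}(\ell)=\begin{cases}\ell/d_{ij}&\text{if }\ell<d_{ij},\\ (d_{ij}/\ell)\log(2\ell/d_{ij})&\text{if }\ell\ge d_{ij}\text{ and }i\text{ is thin on }[d_{ij},\ell],\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 5.** *For every $L\ge6$, $\ell\ge1$ and $k\in[n]$,*
$$\sum_{\substack{i,j\in B_k(\ell)\\ d_{ij}\ge4\ell/L}}P_{ij}\le C\sum_{i\in B_k(2\ell)}\sum_jP_{ij}\beta_{ij}(\ell)+C\mu L^2\log^2n\;N_k(4\ell)\,u_k(\ell)+C\delta .$$
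*The constant does not depend on $L$.*

*Proof.* Put $N=N_k(4\ell)$ and $h=\ell/L$. If $h<1$, the left side is at most $\mu N^2q(1)\le\mu L^2N^2q(\ell)$, and (7) concludes. Assume that $h\ge1$.

*The fold.* Draw independently a uniform rotation $O$, a mesh $H$ uniform in $[h,2h]$, and a shift $\xi$ uniform in $[0,2]^2$. Let $T$ apply $x\mapsto\operatorname{dist}(x,2\mathbb Z)$ to both coordinates, and set
$$f(z)=Z_k+H\,T(Oz/H+\xi).$$
This map folds the plane along a square grid of mesh $H$. It is 1-Lipschitz, and it is an isometry on each cell. Its image contains $Z_k$ and has diameter less than $3h$.

Let $F_{ij}$ be the event that $Z_i$ and $Z_j$ lie in different cells. We check (11), with an absolute constant, for $r'=\|f(Z_i)-f(Z_j)\|$. Write $r=r_{ij}$ and $v=O(Z_j-Z_i)$.

- Suppose $r\ge h$. The vector $v/H$ has density at most $C(h/r)^2$ on a disc of radius $r/h\ge1$, so its density modulo $2\mathbb Z^2$ is bounded. It is independent of $x=OZ_i/H+\xi$ modulo $2\mathbb Z^2$. Given $x$, the point $T(x+v/H)$ therefore has bounded density. Hence $\mathbb P(r'\le th)\le Ct^2$.
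- Suppose $r<h$. Given $O$ and $H$, the two coordinates are folded independently. Coordinate $m$ is folded with probability $|v_m|/H$, and its new absolute difference is then uniform on $[0,|v_m|]$. So $\mathbb P(F_{ij})\le2r/h$. A given coordinate is folded to length at most $tr$ with conditional probability at most $tr/h$. The other coordinate has new length at most $tr$ only if the same happens to it, or if its original length is at most $tr$. The latter has probability at most $t$ over $O$. Hence $\mathbb P(F_{ij},\ r'\le tr)\le4t^2r/h$.

Let $G_0$ be the event that, for each of the two directions and all $s>0$, at most $60Ns/h$ points of $B_k(4\ell)$ lie within $s$ of a grid line of that direction. Lemma 2 on a circle of length $H$ gives $\mathbb P(G_0)\ge8/10$. If $F_{ij}$ holds, all of $B_i(2r_{ij})$ lies within $3r_{ij}$ of one grid line. So (12) holds on $G_0$ with $I=J=B_k(4\ell)$ and any $a\ge180$. Apply Lemma 4 with a large absolute constant $a$, and let $G$ be the resulting event.

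*The competitor.* Draw an independent radius $t$ uniformly in $[\ell,2\ell]$. Apply $f$ to the points of $B_k(t)$, and leave the other points in place. Let $G'$ be the event that $G$ holds and $t$ is good, so that $\mathbb P(G')\ge1/2$. Multiply (2) by $\mathbf 1_{G'}$ and take expectations. There are four contributions.

1. *Attraction inside $B_k(t)$.* No distance increases. A pair in $B_k(\ell)$ with $d_{ij}\ge4h$ has $r'_{ij}\le\frac34r_{ij}$, so $\varphi$ decreases by at least $b\log(4/3)$.
2. *Repulsion inside $B_k(t)$.* By Lemma 4 and (7), the cost is at most $C\log^2n\,N^2q(h)\le CL^2\log^2n\,Nu_k(\ell)$.
3. *Attraction across the circle.* Points move by at most $3\ell$, and a pair is separated with probability at most $\min(1,d_{ij}/\ell)$. By (6) and (10), the cost with $i$ inside and $j$ outside is at most $CP_{ij}\beta_{ij}(\ell)$. It vanishes unless $i\in B_k(2\ell)$.
4. *Repulsion across the circle.* For $j$ outside, $r'_{ij}\ge r_{kj}-3h\ge r_{kj}/2\ge1$. Thus $\psi_{ij}(r'_{ij})\le8q(r_{kj})$, and the total is at most $CNu_k(\ell)$.

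Together these prove the lemma. $\square$

### A.4 Summing over Scales

We now sum Lemma 5 over positions and scales and absorb its boundary term, as one does with a Caccioppoli inequality. Put $\alpha=1/\log n$ and $L=L_0\log^2n$, where $L_0$ is a large constant chosen in the next proof. Sums over $\ell$ run over $1,2,4,\dots$

**Lemma 6.** *Let $w\in[L,\infty]$. For each $i$, let $\omega_i(s)\in(0,1]$ be defined and nondecreasing for finite $s\in[1,w]$. Assume that*

- *(W1) $\omega_i(s)\le10^5\,\omega_j(s)$ whenever $r_{ij}\le4s$;*
- *(W2) $s^{-\alpha}\omega_i(s)u_i(s)$ is nonincreasing.*

*Then*
$$\sum_{d_{ij}\le w/L}P_{ij}\,\omega_i(d_{ij})\le C\sum_{d_{ij}>w/L}P_{ij}\,\omega_i(w)+C\mu\log^6n\sum_i\sum_{\ell\le w}\omega_i(\ell)u_i(\ell)+Cn^2\delta .$$
*The first sum on the right is empty when $w=\infty$.*

*Proof.* If $i$ is thin on $[d,\ell]$, then (9), (W2) and $(120n)^\alpha\le C$ give
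$$\omega_i(\ell)\le C(\ell/s)\,\omega_i(s)\qquad(d\le s\le\ell). \tag{13}$$

For each $\ell\le w$, choose a maximal $\ell/2$-separated set of centers among the points. Every point is within $\ell/2$ of a center, and within $4\ell$ of $O(1)$ centers. Multiply Lemma 5 by $\omega_k(\ell)$ and sum over all scales and centers for which its left side is nonzero. Each pair appears on $O(\log L)$ left sides, so at most $Cn^2\log L$ inequalities are used. By (W1) and (8),
$$\sum_{d_{ij}\le w/L}P_{ij}\,g_{ij}\le C_1\sum_{i,j}P_{ij}\,e_{ij}+C\mu L^2\log^2n\sum_i\sum_{\ell\le w}\omega_i(\ell)u_i(\ell)+Cn^2\delta\log L, \tag{14}$$
where $C_1$ does not depend on $L$, and
$$g_{ij}=\sum_{2d_{ij}\le\ell\le Ld_{ij}/4}\omega_i(\ell),\qquad e_{ij}=\sum_{\ell\le w}\omega_i(\ell)\beta_{ij}(\ell).$$

Since $\sum_\ell\beta_{ij}(\ell)\le C$, the pairs with $d_{ij}>w/L$ have $e_{ij}\le C\omega_i(w)$.

Now let $d=d_{ij}\le w/L$, and let $\ell^*$ be the largest power of two not exceeding $Ld/4$. By monotonicity, $g_{ij}\ge c\log L\cdot\omega_i(\sqrt L\,d)$. Split $e_{ij}$ into three ranges.

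- The scales $\ell\le\sqrt L\,d$ contribute at most $C\omega_i(\sqrt L\,d)\le Cg_{ij}/\log L$.
- For $\sqrt L\,d<\ell\le\ell^*$, we have $\beta_{ij}(\ell)\le C\log L/\sqrt L$. These scales contribute at most $Cg_{ij}\log L/\sqrt L$.
- A scale $\ell>\ell^*$ contributes only if $i$ is thin on $[d,\ell]$. By (9), there are $O(\log n)$ such scales. By (13) with $s=\ell^*$, each contributes at most $C(d/\ell^*)\log n\cdot\omega_i(\ell^*)\le Cg_{ij}\log n/L$.

Hence
$$e_{ij}\le C\Big(\frac1{\log L}+\frac{\log L}{\sqrt L}+\frac{\log^2n}L\Big)g_{ij}.$$
Choose $L_0$ so that the right side is at most $g_{ij}/(2C_1)$. Absorb these terms in the left side of (14), and use $g_{ij}\ge c\log L\cdot\omega_i(d_{ij})$. $\square$

### A.5 Proof of Proposition 2

**Local radii.** Define
$$R_k^\circ=\min\{s\ge1:u_k(s)\le\tau\},\qquad R_i=\min_k\,(R_k^\circ+r_{ik}).$$
Then $1\le R_i\le R_i^\circ$ and $|R_i-R_j|\le r_{ij}$. Applying (8) with the minimizing $k$ gives $u_i(R_i)\le4\tau$. If $R_i>1$, we also have $u_i(R_i)\ge u_i(R_i^\circ)=\tau$.

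**Weights.** With $\hat s_i=\max(s,R_i)$, put
$$\omega_i(s)=\Big(\frac s{\hat s_i}\Big)^\alpha\,\frac{u_i(\hat s_i)}{u_i(s)}.$$
These functions are nondecreasing, satisfy (W2), and obey $\min(1,s/R_i)^3\le\omega_i(s)\le1$. If $r_{ij}\le4s$, then $\hat s_i/\hat s_j\in[1/5,5]$. So (8) gives (W1) with constant $5^7$.

For $\ell\le R_i$, we have $\omega_i(\ell)u_i(\ell)=(\ell/R_i)^\alpha u_i(R_i)$. For $\ell>R_i$, (7) gives
$$\omega_i(\ell)u_i(\ell)\le u_i(R_i)\min\big(1,\ 2n(R_i/\ell)^{2b}\big).$$
Thus $\sum_\ell\omega_i(\ell)u_i(\ell)\le C\tau\log n$. Lemma 6 with $w=\infty$ yields
$$\sum_{i,j}P_{ij}\,\omega_i(d_{ij})\le C\mu\,\tau n\log^7n+Cn^2\delta. \tag{15}$$

**The partition.** We carve out balls with random radii, in the manner of [5]. While there is an unmarked point $k$ with $R_k>10$, make it a center, put $\ell_k=R_k/10$, and mark $B_k(\ell_k)$. For each center, draw $t_k$ uniformly among the good radii in $[\ell_k,2\ell_k]$. Assign each point to the first ball $B_k(t_k)$ that contains it. The remaining points become singletons, and they all have $R_i\le10$.

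A pair can be split in two ways. If neither point lies in any ball, then $\omega_i(d_{ij})\ge10^{-3}$. Otherwise, some ball contains one point, say $i$, and not the other.

Any center $k$ whose ball can contain $i$ satisfies $\frac56R_i\le R_k\le\frac54R_i$. These centers are $R_i/12$-separated and lie within $R_i/4$ of $Z_i$, so there are $O(1)$ of them. Each satisfies $\omega_i(\ell_k)\ge12^{-3}$.

If $d_{ij}>\ell_k$, it follows that $\omega_i(d_{ij})\ge12^{-3}$. If $d_{ij}\le\ell_k$, the ball contains $i$ but not $j$ with probability at most $2d_{ij}/\ell_k$. When this probability is positive, (10) and (13) give $d_{ij}/\ell_k\le C\omega_i(d_{ij})$.

In all cases, the pair is split with probability at most $C(\omega_i(d_{ij})+\omega_j(d_{ij}))$. The first claim now follows from (15).

**Expansion.** Let $i\in S$ and $j\notin S$ lie in the same part, with center $k$. Every $l\in[n]$ is on the opposite side from one of $i$ and $j$, and is within $2\max(R_k,r_{kl})$ of both. Therefore
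$$\sum_{l\notin S}Q_{il}+\sum_{l\in S}Q_{jl}\ge\tfrac14u_k(R_k)\ge\tfrac\tau4 .$$
In each part $A$, choose $\min(|A\cap S|,|A\setminus S|)$ disjoint pairs of this kind. The left sides sum to at most $2Q(\partial S)$, which proves (5). $\square$

### A.6 Proof of Theorem 1 and Corollary 1

Inequality (3) was proved in A.1.

**A hierarchy.** Put $M=\lceil\log_2(n^2/\eta)\rceil$ and $\tau_m=2^m\eta/n$. Since $n^2\delta\le\tau_0n$, Proposition 2 provides, for $0\le m<M$, partitions $\Pi_m$ that satisfy (5) with $\tau=\tau_m$, and
$$P(\partial\Pi_m)\le\Gamma\tau_mn,\qquad \Gamma=C\mu\log^7n\ge1 .$$
Let $\Pi_M$ consist of singletons. It obeys the last bound too, because $\tau_Mn\ge n^2$. Let $\mathcal A_m$ be the common refinement of $\Pi_0,\dots,\Pi_m$. Then $P(\partial\mathcal A_m)\le2\Gamma\tau_mn$.

**The exceptional set.** Put $\Gamma'=2\Gamma(M+1)/\varepsilon$. Call $A\in\mathcal A_m$ *heavy* if $P(\partial A)>\Gamma'\tau_m|A|$. At each level, the heavy parts contain at most $\varepsilon n/(M+1)$ points. Let $U$ be the union of all heavy parts, so that $|U|\le\varepsilon n$.

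**Transferring a cut.** Fix $S$, and write $s_A=|A\cap S|/|A|$. For $A\in\mathcal A_m$ with $m\ge1$, let $A^+$ be the part of $\mathcal A_{m-1}$ containing it. For $m=0$, set $s_{A^+}=0$. Define
$$f=\sum_{m=0}^M\ \sum_{A\in\mathcal A_m\text{ not heavy}}(s_A-s_{A^+})\,\mathbf 1_A .$$
Outside $U$, this sum telescopes to $\mathbf 1_S$. For $\theta$ uniform in $(0,1)$, the set $\{f>\theta\}$ therefore agrees with $S$ outside $U$. Averaging over $\theta$ gives
$$P_U(S)\le\sum_{i<j}P_{ij}|f_i-f_j|\le\Gamma'\sum_{m=0}^M\tau_m\sum_{A\in\mathcal A_m}|A|\,|s_A-s_{A^+}| . \tag{16}$$
The level $m=0$ contributes at most $\Gamma'\eta$. For a part $A'\in\mathcal A_{m-1}$,
$$\sum_{A\in\mathcal A_m,\,A\subset A'}|A|\,|s_A-s_{A'}|\le\sum_{i\in A'}|\mathbf 1_S(i)-s_{A'}|\le2\min\big(|A'\cap S|,|A'\setminus S|\big).$$
Let $y_m$ be the sum of these minima over the parts of $\mathcal A_m$. Then (16) becomes
$$P_U(S)\le\Gamma'\eta+4\Gamma'\sum_{m<M}\tau_my_m .$$

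Refining a partition can only decrease the left side of (5). Hence $\tau_my_m\le\min(\tau_mn,\,8Q(\partial S))$. Since $y_m$ is an integer, it vanishes once $\tau_m>8Q(\partial S)$. The levels with $\tau_mn\le8Q(\partial S)$ form a geometric series, and only $O(\log n)$ other levels contribute. So $\sum_m\tau_my_m\le C\log n\,Q(\partial S)$, which proves (4).

For Corollary 1 we use isolating cuts, as in [9]. For each part $S_a$ of $\Pi$, take a set $S'_a$ attaining $P_U(S_a)$. Give each point the first label $a$ such that it belongs to $S'_a$, or label $1$ if there is none. Labels outside $U$ are unchanged, and every pair with different labels is separated by some $S'_a$. Now sum (4) over the parts. $\square$

### A.7 Proof of Theorem 2

The lower bound follows from (3) and $Q(\partial S)\ge|S||S^c|q(\Delta)$.

For the upper bound, put $\nu=2\lceil\log n\rceil+4$ and $w=\Delta/\nu$. If $w<2L$, every cut has ratio at most $\mu q(1)\le C\mu\log^6n\,q(\Delta)$. Assume from now on that $w\ge2L$.

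Place the ends of a diameter at $(0,0)$ and $(\Delta,0)$. Let $x_i\in[0,\Delta]$ be the first coordinate of $Z_i$. Choose the orientation so that at most $n/2$ points have $x_i>\Delta/2$. Define
$$S_k=\{i:x_i>kw\},\qquad \chi_i=e^{x_i/w-\nu},\qquad \bar\chi=\sum_i\chi_i\ge1 .$$

**Step 1: long edges.** We claim that, for every integer $k$,
$$\sum_{i\in S_k\setminus S_{k+1}}\ \sum_{j:\,d_{ij}>w/L}P_{ij}\le C\log^{19}n\;\big(nq(w)|S_{k-3}|+\delta\big). \tag{17}$$

Let $e=(\cos\theta,\sin\theta)$ with $\theta$ uniform in $[-1/\nu,1/\nu]$. Let $t$ be independent and uniform in $[(k-2)w,(k+3)w]$. Reflect the points with $\langle Z_i,e\rangle>t$ across the line $\langle z,e\rangle=t$. No distance increases. Since $|\langle Z_i,e\rangle-x_i|\le w$, only points of $S_{k-3}$ move.

For a fixed unit vector, the component along $e$ has absolute value at most $s$ with probability at most $\pi\nu s/2$. The same holds for $e^\perp$.

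Let $F_{ij}$ be the event that the line separates $i$ and $j$. It has probability at most $\min(1,r_{ij}/w)$. On this event, the $e^\perp$-component of the difference is unchanged, and its $e$-component has new length $|2t-\langle Z_i+Z_j,e\rangle|$. Hence (11) holds with $h=w$ and any $a\ge\nu$.

Set $\gamma=1/(8\nu L)$ and $a=200/\gamma$. Let $G_0$ be the event that, for all $s>0$, at most $ans/(3w)$ points lie within $s$ of the line. By Lemma 2, it fails with probability at most $4/a$. It implies (12) for $I=S_{k-3}$ and $J=[n]$. Lemma 4 gives an event $G$ with $\mathbb P(G^c)\le\gamma/40$, on which the expected increase in repulsion is at most $C\log^8n\,|S_{k-3}|\,nq(w)$.

Consider a pair counted in (17). With probability at least $1/2$,
$$|\langle Z_i-Z_j,e\rangle|\ge r_{ij}/(4\nu)\ge2\gamma w.$$
Given this, with probability $\gamma/10$ the line passes between the two points at a distance in $[\gamma w/2,\gamma w]$ from $Z_i$. In that case $r_{ij}^2-r_{ij}'^2$, which is four times the product of the two distances to the line, is at least $2\gamma^2w^2$.

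Since $2\le r_{ij}\le\nu w$, we get $r'_{ij}\le(1-\gamma^2/\nu^2)r_{ij}$, and $\varphi$ decreases by at least $b\gamma^2/\nu^2$. This happens together with $G$ with probability at least $\gamma/40$. The expected decrease on $G$ is thus at least $c\log^{-11}n$. Multiplying (2) by $\mathbf 1_G$ and taking expectations proves (17).

Multiply (17) by $e^{k+1-\nu}$ and sum over $-1\le k<\nu$. This gives
$$\sum_{d_{ij}>w/L}P_{ij}\chi_i\le C\log^{19}n\;\big(nq(w)\bar\chi+\delta\big). \tag{18}$$

**Step 2: short edges.** For $1\le s\le w$, put
$$\omega_i(s)=\chi_i\,(s/w)^\alpha\min\big(1,\ nq(w)/u_i(s)\big).$$
These weights are nondecreasing and satisfy (W2). By (8), they satisfy (W1) with constant $25e^4$. Also $\omega_i(w)=\chi_i$ and $\sum_{\ell\le w}\omega_i(\ell)u_i(\ell)\le C\log n\cdot\chi_i\,nq(w)$. Lemma 6 and (18) give
$$\sum_{i,j}P_{ij}\,\omega_i\big(\min(d_{ij},w)\big)\le C\mu\log^{19}n\;\big(nq(w)\bar\chi+n^2\delta\big). \tag{19}$$

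**Step 3: choosing the line.** For $\nu/2\le k<\nu$, consider the positions $t\in(kw,(k+1)w)$ such that, for all $s>0$, at most $60ns/w$ points satisfy $|x_j-t|\le s$. By Lemma 2, they fill at least nine tenths of the interval. Draw $t_k$ uniformly among them, and put $T_k=\{i:x_i>t_k\}$. Then $1\le|T_k|\le n/2$.

Fix a pair $i,j$. The probability that $i\in T_k$ and $j\notin T_k$ is at most $\min(1,2d_{ij}/w)$, and it vanishes unless $kw<x_i$. If it is positive and $d_{ij}\le w$, then Lemma 3 applies with $N=n$ and $\ell=w$. It gives $\omega_i(d_{ij})\ge c\chi_id_{ij}/w$. Since $\sum_{k:\,kw<x_i}e^{k-\nu}\le C\chi_i$, we conclude that
$$\mathbb E\sum_ke^{k-\nu}P(\partial T_k)\le C\sum_{i,j}P_{ij}\,\omega_i\big(\min(d_{ij},w)\big). \tag{20}$$

The points with $x_i\le(\nu/2+1)w$ contribute at most $ne^{1-\nu/2}\le\bar\chi/2$ to $\bar\chi$. Every other point belongs to some $T_k$ with $\chi_i\le e^{k+2-\nu}$. Hence
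$$\sum_ke^{k-\nu}|T_k||T_k^c|\ge cn\bar\chi .$$
By (19) and (20), some realization of some $T_k$ has ratio at most $C\mu\log^{19}n\,(q(w)+n\delta)$. Finally, $q(w)\le\nu^2q(\Delta)$. $\square$

### A.8 Proof of Proposition 1

Let $\lambda\ge2$, and suppose that $K_{++}\ge\lambda^2n$. We derive a contradiction when $\lambda$ is large in terms of $m$.

Put $Y_i=\lambda(Z_i+\xi_i)$, with the $\xi_i$ independent and uniform in the unit disc. Then
$$\mathbb E\,\lambda^2\kappa(\|Y_i-Y_j\|)\le C\log\lambda\cdot\kappa(r_{ij}).$$
For $r_{ij}\ge4$, this follows from $\|Y_i-Y_j\|\ge\lambda r_{ij}/2$. For $r_{ij}<4$, it follows by integrating against the bounded density of $\xi_i-\xi_j$. Fix an outcome with $\lambda^2K_{++}(Y)\le C\log\lambda\cdot K_{++}$.

Choose a set $I$ of at least $n/(m^2+1)$ vertices at mutual graph distance at least three. For $i\in I$, list its neighbors $j_1,j_2,\dots$ by increasing $r_{ij}$. Their weights sum to at least $1/2$, so there is a first index $a$ with $P_{ij_a}\ge2^{a-m-2}$. It satisfies $\sum_{l<a}P_{ij_l}\le P_{ij_a}$. Move $Y_i$ onto $Y_{j_a}$, and call the resulting configuration $Z'$.

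The targets are distinct and do not move. Therefore $K_{++}(Z')\le4K_{++}(Y)+2n$, and so $\lambda^2K_{++}(Z')\le C\log\lambda\cdot K_{++}$.

Consider the quantity $\varphi(r')-\varphi(r)-2\log\lambda$ on the edges.

- On $(i,j_a)$, it equals $-\varphi(r_{ij_a})-2\log\lambda$.
- On $(i,j_l)$ with $l<a$, it is at most $C+\varphi(r_{ij_a})$.
- On every other edge, it is at most $C$, since $r'\le\lambda(2r+2)$.

After weighting by $P$, the terms $\varphi(r_{ij_a})$ have a nonpositive sum. Since $\sum_{i,j}P_{ij}=n$,
$$\frac{\mathcal H_{\mathsf E}(Z')-\mathcal H_{\mathsf E}(Z)}n\le C+\log(C\log\lambda)-\frac{2^{1-m}}{m^2+1}\log\lambda .$$
For large $\lambda$ this is less than $-1$, contradicting $\delta\le n$. $\square$

### A.9 Proof of Propositions 3 and 4

**Proposition 3.** Some star avoids $U$. Let $o$ be its hub, so that $P_U(\{o\})\ge k/2$. Let $j$ be the leaf of this star nearest to $o$ in the plot. Every other leaf $l$ of the star has $r_{jl}\le2r_{ol}$, and hence $Q_{ol}\le4Q_{jl}$. Thus
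$$Q(\partial\{o\})\le4Q(\partial\{j\})+Q(\partial\,\text{star})\le9A .$$
It follows that $k/2\le A'(9A+1)\le10AA'$. $\square$

**Proposition 4.** A minimizer exists, since the objective diverges when a distance tends to $0$ or to $\infty$. Differentiating along dilations gives $\sum_{i,j}Q_{ij}=\sum_{i,j}P_{ij}=n$.

Let $\rho\le\Delta$ be the least radius of a closed disc containing at least $n/50$ points. Divide the square circumscribed about such a disc into $k^2$ equal squares, where $k\le c_1\sqrt n$ and $c_1$ is a small constant. By Cauchy–Schwarz, at least $cn^2/k^2$ pairs are at distance at most $3\rho/k$. Since $Q$ has total mass $n$, this forces $3\rho/k\ge1$ when $c_1$ is small enough.

For $b\ge1$ and $r\ge1$ we have $q(r)\ge2q(2r)$. We may therefore sum over powers of two $k\le c_1\sqrt n$, and obtain
$$n\ge c\sum_k\frac{n^2}{k^2}\,q(3\rho/k)\ge c\,n^2q(\rho)\sum_kk^{2b-2}.$$
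Since $\sigma=1/(n-1)$ and $q(\Delta)\le q(\rho)$, both claims about $\sigma$ follow. For $b>1$, we also get $q(\rho)\le Cn^{-b}$.

Let $S$ be the set of points in a concentric disc whose radius is uniform in $[\rho,2\rho]$. This disc is covered by $16$ discs of radius less than $\rho$, so $n/50\le|S|\le n/3$. Hence $P_U(S)\ge cn$ whenever $|U|\le n/100$.

For $\theta\in(0,1)$, a pair at distance less than $\theta\rho$ is separated with probability at most $\theta$. Therefore
$$\mathbb E\,Q(\partial S)\le\theta n+n^2q(\theta\rho)\le\theta n+C\theta^{-2b}n^{2-b}.$$
Taking $\theta=n^{-(b-1)/(2b+1)}$ completes the proof. $\square$

## References

[1] N. Alon and V. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory Ser. B*, 1985.

[2] S. Arora, W. Hu and P. Kothari. An analysis of the t-SNE algorithm for data visualization. *COLT*, 2018.

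[3] S. Arora, S. Rao and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.

[4] A. Auffinger and D. Fletcher. Equilibrium distributions for t-distributed stochastic neighbour embedding. Preprint, 2023.

[5] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[6] N. Bergam, S. Snoeck and N. Verma. t-SNE exaggerates clusters, provably. arXiv:2510.07746.

[7] T. Cai and R. Ma. Theoretical foundations of t-SNE for visualizing high-dimensional clustered data. *JMLR*, 2022.

[8] J. Calder, Z. Huang, R. Murray and A. Pickarski. On the continuum limit of t-SNE for data visualization. arXiv:2604.12041.

[9] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 1994.

[10] S. Damrich and F. Hamprecht. On UMAP's true loss function. *NeurIPS*, 2021.

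[11] S. Guattery and G. Miller. On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.*, 1998.

[12] R. Kannan, S. Vempala and A. Vetta. On clusterings: good, bad and spectral. *J. ACM*, 2004.

[13] D. Kobak, G. Linderman, S. Steinerberger, Y. Kluger and P. Berens. Heavy-tailed kernels reveal a finer cluster structure in t-SNE visualisations. *ECML PKDD*, 2019.

[14] D. Kobak and G. Linderman. Initialization is critical for preserving global data structure in both t-SNE and UMAP. *Nature Biotechnology*, 2021.

[15] R. Li and E. Mossel. Some theoretical limitations of t-SNE. arXiv:2604.13295.

[16] G. Linderman and S. Steinerberger. Clustering with t-SNE, provably. *SIAM J. Math. Data Sci.*, 2019.

[17] L. McInnes, J. Healy and J. Melville. UMAP: uniform manifold approximation and projection for dimension reduction. arXiv:1802.03426.

[18] A. Noack. Energy models for graph clustering. *J. Graph Algorithms Appl.*, 11(2):453–480, 2007.

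[19] H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.

[20] U. Shaham and S. Steinerberger. Stochastic neighbor embedding separates well-separated clusters. arXiv:1702.02670.

[21] J. Tang, J. Liu, M. Zhang and Q. Mei. Visualizing large-scale and high-dimensional data. *WWW*, 2016.

[22] H. Van Assel, T. Espinasse, J. Chiquet and F. Picard. A probabilistic graph coupling view of dimension reduction. *NeurIPS*, 2022. arXiv:2201.13053.

[23] L. van der Maaten and G. Hinton. Visualizing data using t-SNE. *JMLR*, 2008.

[24] M. Wattenberg, F. Viégas and I. Johnson. How to use t-SNE effectively. *Distill*, 2016.
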